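# Edge Covers of Setpairs with Metric Costs: Nearly Optimal $k$-Vertex Connected Subgraphs for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n>k$ points with symmetric costs that obey the triangle inequality, we study the setpair relaxation of the minimum-cost $k$-vertex connected spanning subgraph problem. We prove three results. (1) A deterministic polynomial-time algorithm finds such a subgraph of cost $1+O(k^{-1/28})$ times the optimal value of the relaxation, where the hidden constant is absolute. The best earlier guarantee that we know for general metrics and large $k$ is $2+(k-1)/n$. (2) A fractional set of edges that makes a given hypergraph $k$-edge connected can be rounded, at no extra cost, to one that makes it $(k-9)$-edge connected. (3) Without the triangle inequality, the integrality ratio is at least $4/3$ for every $k$. The proof of (1) contracts clusters of points, applies (2), and splits the clusters again using the theorem of Frank and Jordán on edge covers of setpairs.

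## 1. Introduction

Let $V$ be a set of $n>k$ vertices, and let each edge $e$ of the complete undirected graph on $V$ have a nonnegative rational cost $c_e$. We seek a $k$-vertex connected spanning subgraph of minimum cost. A *setpair* is a pair $(A,B)$ of disjoint nonempty vertex sets, and its *separator* is $C=V\setminus(A\cup B)$. Write $x(A,B)$ for the sum of $x_e$ over the edges between $A$ and $B$. The setpair relaxation, which comes from the work of Frank and Jordán [7], is

$$
\begin{aligned}
(LP)\qquad \text{minimize }\ &\sum_e c_ex_e\\
\text{subject to }\ & x(A,B)\ \ge\ k-|C| &&\text{for every setpair }(A,B),\\
&0\le x_e\le 1 &&\text{for every edge } e.
\end{aligned}
$$

Let $\mathrm{lp}$ denote its optimal value.

Cheriyan and Vempala [5] examined Jain's iterative rounding method [9] on setpair relaxations. They characterized the extreme points by noncrossing families, and showed that every coordinate of an extreme point can be small. Aazami, Cheriyan and Laekhanukit [1] found such extreme points for the $k$-vertex connectivity requirement itself. Belgi and Nutov [3] recently proved, by another rounding method, that $(LP)$ has integrality ratio at most $23$.

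For some related problems the approximation guarantee tends to $1$ as $k$ grows. Cheriyan and Thurimella [4] obtained $1+1/k$ for finding a $k$-vertex connected spanning subgraph with the fewest edges. Pritchard [16] conjectured a guarantee of $1+O(1/k)$ for $k$-edge connectivity with arbitrary costs, when edges may be bought repeatedly. Karlin, Klein, Oveis Gharan and Zhang [10] proved $1+O(1/\sqrt k)$, and Hershkowitz, Klein and Zenklusen [8] proved the conjecture.

In Pritchard's problem one may assume that the costs are *metric*, that is, they satisfy the triangle inequality. So its natural counterpart for vertex connectivity is our problem with metric costs. Khuller and Raghavachari [11] gave a guarantee of $2+2(k-1)/n$ for this problem, and Kortsarz and Nutov [12] improved it to $2+(k-1)/n$. Czumaj and Lingas [6] gave an approximation scheme for Euclidean costs when both $k$ and the dimension are fixed. We show that the guarantee tends to $1$ for all metrics.

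**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that, given $k$ and symmetric metric costs on $n>k$ vertices, finds a $k$-vertex connected spanning subgraph of cost at most $(1+O(k^{-1/28}))\,\mathrm{lp}$. The hidden constant is absolute.*

We have not optimized the exponent, and the bound improves on [12] only for very large $k$. The threshold does not depend on $n$. Section 7 shows that the metric assumption is needed, and that some error term is needed.

**Theorem 1.2.** *For every $k$, there are nonnegative costs for which the integrality ratio of $(LP)$ is at least $4/3$. For every odd $k$, there are metric costs for which it is at least $1+1/(3k)$.*

We now outline the method. We select clusters of small diameter, called *hubs*, each having at least $k-o(k)$ vertices, and we contract them. The end of a long edge can be moved within a hub almost for free. The Frank–Jordán theorem then lets us distribute these ends among the vertices of the hub with no loss of connectivity (Section 3). We also treat each hub as a clique. If the hub has at most $k$ vertices, then the fractional solution has nearly paid for this clique. Otherwise, a theorem of Mader [14] shows that a forest can replace it. Mader's theorem is used in a similar way in [4, 12].

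The main difficulty comes from vertices outside the hubs. Such a vertex may be adjacent to many hubs, and yet it contributes only one unit to any cut. It therefore acts as a hyperedge on the hubs. Sections 4 and 5 make these hyperedges integral, by combining a count of the fractional coordinates of an extreme point with a packing argument in the metric.

The edges between hubs are then rounded by iterative relaxation (Section 2). For graphs, this last step is the theorem of [8], whose additive constant was improved in [13, 15]. Our proof follows the plan of [8], but it merges pairs of nodes where [8] adds "ghost values", and it works over a hypergraph.

## 2. Rounding over a Hypergraph via Cross-free Families

For a hypergraph $H$ on a node set $U$, let $d_H(S)$ be the number of hyperedges that meet both $S$ and $U\setminus S$. Let $\delta(S)$ be the set of ordinary edges with exactly one end in $S$.

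Two sets $A,S\subseteq U$ *cross* if their four *corners* $A\cap S$, $A\setminus S$, $S\setminus A$ and $U\setminus(A\cup S)$ are all nonempty. The first and last corners are *opposite*, and so are the other two. A family is *cross-free* if no two of its members cross. We use two standard facts.

- If $F$ is symmetric and submodular, then $F(A)+F(S)\ge F(K)+F(K')$ for opposite corners $K,K'$.
- If $A$ crosses a member $S$ of a cross-free family, then each corner crosses fewer members of the family than $A$ does.

**Theorem 2.1.** *Let $H$ be a hypergraph on $U$, let $k$ be an integer, and let $y$ and $c$ be nonnegative vectors on the pairs of nodes. Suppose that $d_H(S)+y(\delta(S))\ge k$ whenever $\emptyset\ne S\subsetneq U$. Then one can find in polynomial time a nonnegative integer vector $\hat y$ such that*

(i) *$c\cdot\hat y\le c\cdot y$,*

(ii) *$d_H(S)+\hat y(\delta(S))\ge k-9$ whenever $\emptyset\ne S\subsetneq U$, and*

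(iii) *$\hat y(\delta(u))\ge y(\delta(u))-4$ for every node $u$.*

We first describe the algorithm. Assume that $|U|\ge2$. Move the integer parts of $y$ into $H$, so that all variables lie in $[0,1]$. A variable is fixed as soon as it is integral. Write $F(S)=d_H(S)+y(\delta(S))$ for the current vector $y$, and call $S$ *tight* if $F(S)=k$.

We maintain a partition of $U$ into *parts*, each of which is *active* or *finished*. Initially, the parts are the singletons and all are active. A union of parts is *compound* if it and its complement each contain at least two parts. The current linear program has the bounds on the variables and the following constraints:

- $F(S)\ge k$ for every compound set $S$;
- for every active singleton $\{u\}$, the degree $y(\delta(u))$ is at least the floor of its initial value;
- $F(P)=k$ for every other active part $P$.

Note that every active part $P$ has $F(P)\ge k$.

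Find an optimal extreme point. If no new variable is integral, apply the first of the following rules that is applicable.

(R1) An active part with at most three fractional edges leaving it becomes finished.

(R2) A tight compound set consisting of two finished parts is merged into one active part.

(R3) A tight compound set containing at most three ends of fractional edges is merged into one active part.

When a set is merged, the fractional edges inside it are set to zero. Thus fractional edges always join different parts. The current vector stays feasible, and its cost does not increase.

**Lemma 2.2.** *If the extreme point has a fractional edge, then one of the rules applies.*

*Proof.* Suppose not, and let $m\ge1$ be the number of fractional edges. Let $\mathcal L$ be a maximal cross-free family of tight compound sets. Obtain $\mathcal L^+$ by adding the active parts whose constraints hold with equality. We claim that the incidence vectors of the cuts $\delta(S)$, $S\in\mathcal L^+$, restricted to the fractional edges, have rank $m$.

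Otherwise there is a nonzero direction $b$ that preserves all these cuts. Let $F'$ be the function obtained from $y+\epsilon b$, where $\epsilon$ is small and of either sign. We show that $F'(A)\ge k$ for every tight compound set $A$, by induction on the number of members of $\mathcal L$ that $A$ crosses. If there are none, then $A\in\mathcal L$. So let $A$ cross $S\in\mathcal L$.

Suppose that both pairs of opposite corners contain a finished part. Then two adjacent corners are finished parts. Their union is $A$, $S$, or the complement of one of these, so (R2) applies.

Hence there are opposite corners $K,K'$, each of which is compound or is an active part. Submodularity shows that both are tight. A tight active part belongs to $\mathcal L^+$, and the induction hypothesis applies to a compound corner. Therefore
$$F'(A)\ge F'(K)+F'(K')-F'(S)\ge k.$$
Both perturbations are feasible, which contradicts extremality and proves the claim.

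Fix one part, and complement the members of $\mathcal L^+$ that contain it. The family becomes laminar. Choose $m$ members with independent vectors, and assign each end of a fractional edge to the smallest chosen member containing it, if there is one.

A minimal member receives at least four ends, since (R1) and (R3) do not apply. A member with exactly one child receives at least two ends. Indeed, with no end the two vectors would be equal, and with one end the values of the two cuts could not both be integers.

By induction, a member with $s$ members in its subtree contains at least $2s+2$ ends. This gives $2m\ge 2m+2$, a contradiction. □

*Proof (of Theorem 2.1).* Every iteration fixes a variable, finishes a part, or merges parts. So the algorithm reaches an integer vector in polynomial time, and (i) holds. Once a part is finished, the value of its cut changes by at most $3$. This gives (iii). From now on $F$ refers to the final vector.

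The *children* of a merged set are the parts from which it was formed, and the children of $U$ are the final parts. Call a set *simple* if it, or its complement, is a nonempty proper union of children of one merged set or of $U$. Then
$$F(S)\ge k-3\ \text{ for simple } S,\qquad F(N)\le k+3\ \text{ for merged } N. \tag{1}$$
For a single part, these bounds follow from (R1). A proper union of several children of a merged set arises only under (R3). At that time it was compound, and at most three fractional edges left it. Compound unions of final parts satisfy the final program.

Let $A$ be a nonempty proper set that is not simple. Say that $A$ *splits* $X$ if both $X\cap A$ and $X\setminus A$ are nonempty. We find disjoint sets $X_1,X_2$ such that $F(X_i)\le k+3$ and $A$ splits each $X_i$ into two simple sets.

Let $X_1$ be a minimal merged set split by $A$. If $A$ splits a merged set disjoint from $X_1$, let $X_2$ be a minimal such set. Suppose that it does not. Since $A$ is not simple, it splits $U\setminus X_1$. Let $N\supseteq X_1$ be the largest merged set whose complement is split, and let $N'$ be its parent. Then $A$ splits neither $U\setminus N'$ nor any other child of $N'$. So $X_2=U\setminus N$ has the required property.

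Regard the edges of $\hat y$ as hyperedges. Among the hyperedges that meet both $X_i\cap A$ and $X_i\setminus A$, let $\alpha_i$ lie inside $X_i$, and let $\beta_i$ not. By (1),
$$2\alpha_i+\beta_i=F(X_i\cap A)+F(X_i\setminus A)-F(X_i)\ge k-9.$$
We may assume that $\alpha_1\le\alpha_2$. Then $F(A)\ge\alpha_1+\beta_1+\alpha_2\ge k-9$. □

## 3. Splitting a Hub via Edge Covers of Setpairs

Let $Q$ and $N$ be disjoint sets, and consider pairs $(X,A)$ with $\emptyset\ne X\subseteq Q$ and $\emptyset\ne A\subseteq N$. Two such pairs are *independent* if their first sets are disjoint or their second sets are disjoint. They are *comparable* if $X\subseteq X'$ and $A\supseteq A'$, or the other way round. Otherwise they *cross*. A nonnegative integer function $f$ on the pairs is *crossing bisupermodular* if
$$f(X,A)+f(X',A')\le f(X\cap X',A\cup A')+f(X\cup X',A\cap A')$$
whenever the two pairs cross and both have positive value.

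**Theorem 3.1** (Frank and Jordán [7])**.** *Let $f$ be crossing bisupermodular. The minimum size of a multiset of edges between $Q$ and $N$ that has at least $f(X,A)$ edges between $X$ and $A$, for every pair, equals the maximum sum of $f$ over a family of pairwise independent pairs.*

In particular, if $f$ has a fractional cover of total value $s$, then it has an integer cover of size at most $s$.

Consider a multigraph obtained from $V$ by contracting some disjoint sets, called *hubs*, each having more than $k/2$ vertices. A hub $Q$ has weight $w(Q)=|Q|$, and every other node has weight $1$. Let $e(A,B)$ be the number of edges between node sets $A$ and $B$. Call the multigraph *good* if the following two conditions hold.

(G1) $w(C)+e(A,B)\ge k$ for every setpair $(A,B)$ of nodes, with separator $C$.

(G2) For every hub $Q$,
$$\sum_{\alpha\ne Q}\min\{w(\alpha),\ e(\alpha,Q)/|Q|\}\ \ge\ k+1-|Q|.$$

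A good multigraph without hubs is $k$-vertex connected, and it stays so when parallel edges are discarded.

**Lemma 3.2.** *Let $Q$ be a hub of a good multigraph. Replace $Q$ by a clique on its vertices. Then one can, in polynomial time, attach each edge formerly incident with $Q$ to a vertex of this clique so that the result is good.*

*Proof.* Let $N$ be the set of the other nodes, and let $m(\alpha)=e(\alpha,Q)$. Define $f(X,A)$ to be the larger of $0$ and
$$\max_{B\subseteq N\setminus A}\ \Big[\,k-|Q\setminus X|-w\big(N\setminus(A\cup B)\big)-e(A,B)\,\Big].$$
This function is crossing bisupermodular. Indeed, given maximizers $B,B'$ for two crossing pairs, use the triples $(X\cap X',A\cup A',B\cap B')$ and $(X\cup X',A\cap A',B\cup B')$. The sum of the weight terms is unchanged, and the sum of the edge terms does not increase.

Put the value $m(\alpha)/|Q|$ on every edge $u\alpha$ with $u\in Q$. This covers $f$ if
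$$|Q|-|X|+w\big(N\setminus(A\cup B)\big)+e(A,B)+|X|\,m(A)/|Q|\ \ge\ k$$
for all $X,A,B$. The left side is an affine function of $|X|$, so it suffices to check the ends of its range. The inequality holds at $|X|=|Q|$ by (G1). If $B\neq\emptyset$, it holds at $|X|=0$ by (G1). If $B=\emptyset$, it holds at $|X|=1$ by (G2).

Raise $f(Q,\{\alpha\})$ to $m(\alpha)$ for each $\alpha$. These pairs cross no pair, so $f$ stays crossing bisupermodular, and it is still fractionally covered. By Theorem 3.1 there is an integer cover with at most $m(N)$ edges. It must have exactly $m(\alpha)$ edges at each $\alpha$. We attach the edges accordingly.

We verify (G1) for a setpair $(A,B)$ of the new multigraph. If $Q\subseteq C$, it is inherited. If $Q$ meets exactly one side, it holds because $f$ is covered. Suppose that $Q$ meets both sides. If $A\not\subseteq Q$, move $A\cap Q$ into $C$. Because of the clique, this does not increase $w(C)+e(A,B)$, and we are in the previous case. The case $B\not\subseteq Q$ is symmetric. If $A,B\subseteq Q$, the value is at least $n-|A|-|B|+|A||B|\ge n-1\ge k$.

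To obtain (G2), consider another hub $P$. While some $u,u'\in Q$ have $e(u,P)>|P|>e(u',P)$, move one edge from $uP$ to $u'P$. This preserves (G1). To see this, let $P\in A$ and $u\in B$. If $B\ne\{u\}$, then moving $u$ into $C$ shows that the setpair had slack at least $|P|$. If $B=\{u\}$, then its new value is at least $|P|+|Q|-1\ge k$.

When no move remains,
$$\sum_{u\in Q}\min\{1,\ e(u,P)/|P|\}=\min\{|Q|,\ e(Q,P)/|P|\},$$
so (G2) holds for $P$.

For the running time, note that the passage from a fractional cover to an integer cover also works when some edges have already been attached. We may therefore attach the edges one at a time, each time choosing a vertex for which the remaining fractional problem is feasible. This is a linear program whose separation problem reduces to minimum cuts. □

## 4. A Fractional Solution on the Hubs

Let $x$ be an optimal solution of $(LP)$, and let $\ell(v)=\sum_u c_{uv}x_{uv}$. Thus $\sum_v\ell(v)=2\,\mathrm{lp}$. Every cut has $x$-value at least $k$, so a minimum spanning tree costs at most $2\,\mathrm{lp}/k$. Hence we can find a tour of any subset of $V$ of length at most
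$$T=4\,\mathrm{lp}/k.$$

Let $t=\lfloor k^{1/28}\rfloor$ and $M=t^9$. We may assume that $t\ge10$. For bounded $k$, the $k$th power of a tour is $k$-vertex connected and costs $O(\mathrm{lp})$.

We may also assume that all distances are positive. If $\mathrm{lp}=0$, then all distances are zero and there is nothing to prove. Otherwise we add $\mathrm{lp}/(tn^2)$ to every edge cost.

Let $r(v)$ be the least radius for which the closed ball around $v$ has more than $k-M$ vertices. Since $x\le1$, the edges at $v$ of length at least $r(v)$ have total value at least $M$. Therefore
$$\sum_v r(v)\le 2\,\mathrm{lp}/M. \tag{2}$$

Following the filtering method of [17], scan the vertices in nondecreasing order of $r$. Make $v$ a *center* if its distance from every earlier center exceeds $4t^4r(v)$. Let $U$ be the set of centers.

A center $p$ is *small* if the ball of radius $t^2r(p)$ around it has at most $k$ vertices, and then we put $\rho_p=r(p)$. Otherwise $p$ is *large*, and we put $\rho_p=t^2r(p)$. The *hub* $Q_p$ and the *zone* $W_p$ are the balls around $p$ of radii $\rho_p$ and $t\rho_p$. Every hub has more than $k-M$ vertices, and a large hub has more than $k$.

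A vertex that lies in no hub is *plain*. The *home* $h(v)$ of a vertex $v$ is a nearest center, and $d(v)$ is the distance to it.

**Lemma 4.1.**

(i) *The zones are disjoint, and every vertex within distance $2t^2\rho_p$ of a center $p$ has home $p$.*

(ii) *$\sum_v d(v)\le 8\,\mathrm{lp}/t^5$ and $\sum_p|W_p|\,t\rho_p\le4\,\mathrm{lp}/t^6$.*

(iii) *Raising $x$ to $1$ on all edges inside the small zones costs $O(\mathrm{lp}/t)$.*

*Proof.* Distinct centers $p,q$ are more than $4t^2\max\{\rho_p,\rho_q\}$ apart. This gives (i).

The first bound in (ii) follows from (2) and $d(v)\le4t^4r(v)$. For the second, we claim that every $v\in W_p$ has $r(v)\ge r(p)/2$. Otherwise a center chosen before $p$ lies within $2t^4r(p)$ of $v$. It is then within $(2t^4+t^3)r(p)$ of $p$, which is impossible. Thus $t\rho_p\le2t^3r(v)$, and (2) applies.

For (iii), let $p$ be small and $v\in W_p$. Let $W^+$ be the ball of radius $t^2\rho_p$ around $p$. Since $|W^+|\le k$ and $v$ has degree at least $k$ in $x$,
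$$\sum_{u\in W_p\setminus\{v\}}(1-x_{uv})\le x(v,V\setminus W^+).$$
Edges on the left have length at most $2t\rho_p$, and edges on the right have length at least $(t^2-t)\rho_p$. The increase in cost at $v$ is therefore at most $2\ell(v)/(t-1)$. □

An edge is *inner* if both ends lie in one zone. An edge that is not inner is *long at* its end $v$ if $v$ lies in a hub, or if $v$ is plain and the edge has length more than $t\,d(v)$. In both cases, the length is at least $(t-1)d(v)$. Let $\lambda(v)$ be the total $x$-value of the edges that are long at $v$.

We define a vector $y$ on pairs of centers, and a vector $a$ on *arcs* $(v,p)$ from plain vertices to centers. Each edge $uv$ that is not inner is treated as follows.

- If it is long at both ends, add $x_{uv}$ to $y_{h(u)h(v)}$.
- If it is long only at $u$, add $x_{uv}$ to $a(v,h(u))$.
- If it is long at neither end, call it *short*.

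An arc costs the distance between its ends. Moving an end to its home changes the length by at most a fraction $1/(t-1)$. So no loops arise in $y$, and $(y,a)$ costs at most $1+O(1/t)$ times the $x$-cost of the edges that it represents. An arc at $v$ with positive value has length at most $2t\,d(v)$.

A plain vertex $v$ in a zone $W_p$ has no arcs of positive value. Indeed, suppose that $uv$ is neither inner nor long at $v$. Then $u$ is within $2t^2\rho_p$ of $p$ and outside $W_p$. So $u$ is plain and $d(u)>d(v)$, and the edge is short.

A plain vertex has *scale* $j$ if $2^j\le d(v)<2^{j+1}$. Let $n_j$ be the number of such vertices, and let $R_j=t2^{j+1}$. By Lemma 4.1,
$$\Lambda:=\sum_j n_jR_j\le16\,\mathrm{lp}/t^4. \tag{3}$$

The next lemma replaces the contribution of the short edges to the cuts between hubs. Its proof uses ball growing, as in [2]. For $S\subseteq U$, let $\tau(S)$ be the minimum size of a vertex cover of the short edges that have exactly one end with home in $S$.

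**Lemma 4.2.** *One can find in polynomial time a multigraph on $U$, of cost $O(\Lambda\log k)$, that has at least $\min\{k,\tau(S)\}$ edges leaving each set $S\subseteq U$.*

*Proof.* Let $G_j$ be the graph formed by the short edges whose end of smaller scale has scale $j$. Its edges have length at most $R_j$, and its vertices are within $2R_j$ of their homes. Put $L=\lceil\log_2k\rceil$. We process each $G_j$ separately and discard any loops. Let $N_s(v)$ be the set of vertices within $s$ steps of $v$ in what remains of $G_j$.

While there are $v$ and $0\le s\le L$ with $|N_{s+1}(v)|\le2|N_s(v)|$, give every $u\in N_{s+1}(v)$ an edge $h(u)h(v)$, and delete $N_s(v)$.

Afterwards $|N_L(v)|\ge k$ for every remaining $v$. Choose a maximal set $I$ of remaining vertices that are pairwise more than $2L$ steps apart. Then $k|I|\le|V(G_j)|$. Assign every remaining $u$ to some $i(u)\in I$ within $2L$ steps, and give $u$ the edge $h(u)h(i(u))$. Call two members of $I$ adjacent if a remaining edge joins their classes. For every edge $ii'$ of a spanning forest of this graph, add $k$ copies of $h(i)h(i')$.

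We have added $O(|V(G_j)|)$ edges, each of length $O(LR_j)$. A vertex occurs in $G_j$ only if its scale is at least $j$. Summing the geometric series gives the cost bound.

Fix $S$, and suppose that none of the $k$-fold edges leaves it. Let $C$ consist of the vertices that were given an edge leaving $S$. Consider an edge $uu'$ of $G_j$ whose homes are separated by $S$. If it disappeared when $N_s(v)$ was deleted, then both ends were given edges to $h(v)$, and one of these leaves $S$. If it remained, then $h(i(u))$ and $h(i(u'))$ are on the same side of $S$, and again one end belongs to $C$. So $C$ is a vertex cover, and at least $|C|\ge\tau(S)$ edges leave $S$. □

Add this multigraph to $y$. For $S\subseteq U$ and a plain vertex $v$, let $S_v$ be whichever of $S$ and $U\setminus S$ does not contain $h(v)$. Define
$$F(S)=y(\delta(S))+\sum_{v\text{ plain}}\min\{1,a(v,S_v)\},$$
$$D(p)=y(\delta(p))+\sum_{v\text{ plain}}\min\{|Q_p|,a(v,p)\}.$$

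The function $F$ is symmetric and submodular. To check the term of $v$ on two sets, use concavity if $h(v)$ belongs to both or to neither. Use monotonicity if it belongs to exactly one.

**Lemma 4.3.** *For $\emptyset\ne S\subsetneq U$ and $p\in U$,*
$$F(S)\ge k\qquad\text{and}\qquad D(p)\ge|Q_p|\,(k+1-|W_p|). \tag{4}$$

*Proof.* For the first inequality we may assume that $\tau(S)<k$. Let $C$ consist of a vertex cover attaining $\tau(S)$ and all plain vertices with $a(v,S_v)\ge1$. Divide $V\setminus C$ into $A$ and $B$ according to whether the home lies in $S$. Both sides contain hubs, so $|C|+x(A,B)\ge k$.

An edge between $A$ and $B$ is neither inner nor short. It is therefore counted in $y(\delta(S))$, or in $a(v,S_v)$ for some $v\notin C$. Each vertex with $a(v,S_v)\geq1$ contributes $1$ to $F(S)$, and Lemma 4.2 contributes another $\tau(S)$. Hence $F(S)\ge k$.

For the second inequality, each vertex of $Q_p$ sends $x$-value at least $k+1-|W_p|$ out of $W_p$. All of this value is counted in $D(p)$, since $x(v,Q_p)\le|Q_p|$ for every plain $v$. □

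## 5. Rounding the Arcs

This section proves the following result.

**Proposition 5.1.** *In polynomial time, $(y,a)$ can be changed so that $a$ is integral, (4) still holds, and each sum $a(v,U)$ decreases by less than $1$. The new cost is at most $1+2/t$ times the old cost, plus $O(\mathrm{lp}/t)$.*

Put $\sigma_j=2^j/t$. Among the centers that receive positive arcs from vertices of scale $j$, choose a maximal set $X_j$ whose members are at least $\sigma_j$ apart. We will leave only $O(|X_j|+n_j)$ fractional arcs at scale $j$, and round them up. Comparing each $X_j$ separately with a tour would lose a factor equal to the number of scales. The next lemma avoids this loss.

**Lemma 5.2.** $\sum_j\sigma_j|X_j|=O(\log t)\,(T+\Lambda)$.

*Proof.* The scales with $|X_j|=1$ contribute at most $\Lambda$. Embed the metric isometrically in $\ell_\infty^n$, and regard a tour of $U$ as a closed polygonal curve of length at most $T$. Give each plain vertex of scale $j$ the closed ball of radius $3R_j$ around it.

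Choose $q=O(\log t)$ with $2^q\ge48t^2$. It suffices to bound the sum over one residue class of scales modulo $q$ by $O(T+\Lambda)$. We consider only scales in that class.

Let $|X_j|\ge2$ and $p\in X_j$. Let $K_p$ be the ball of radius $\sigma_j/4$ around $p$. If a point of the tour in $K_p$ lies in no ball of scale below $j$, *charge* the point. Otherwise, charge a ball that contains the point and has the largest scale below $j$.

The tour passes through $p$ and leaves $K_p$. So the distance from $p$, which is a $1$-Lipschitz function, maps the part of the tour in $K_p$ onto $[0,\sigma_j/4]$. Hence the length of the charged part of the tour, plus the diameters of the charged balls, is at least $\sigma_j/4$.

It remains to see that nothing is charged twice. A charged ball has diameter at most $6R_{j-q}\le\sigma_j/4$. It therefore meets only one of the sets $K_p$ of scale $j$, and these sets are disjoint. Moreover, $p$ is within $2R_j$ of a plain vertex of scale $j$. The ball of that vertex contains $K_p$ and all the balls charged for $p$. So none of these points or balls is charged at a higher scale.

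The total charge is at most $T+6\Lambda$. □

*Proof (of Proposition 5.1).* First consider each positive arc $(v,p)$ with $v$ of scale $j$ and $p\notin X_j$. Choose $p'\in X_j$ within $\sigma_j$ of $p$. Move the value of the arc to $(v,p')$, and add the same value to $y_{pp'}$. Any loss in $F$ or $D$ is made up by the new part of $y$. Each unit previously cost at least $d(v)\ge2^j$, and its cost grows by at most $2\sigma_j$. This accounts for the factor $1+2/t$. All positive arcs at scale $j$ now have length at most $3R_j$.

Next we process the scales one at a time. At scale $j$, the variables are the values $a(v,p)$ with $v$ of scale $j$ and $p\in X_j$. Everything else is held fixed. Minimize the cost subject to these constraints:

- each variable lies between the floor and the ceiling of its current value;
- $F(S)\ge k$ for $\emptyset\ne S\subsetneq U$;
- each $a(v,U)$ is at least the floor of its current value;
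- for each $p\in X_j$, the sum of the variables $a(v,p)$ that are currently below $|Q_p|$ does not decrease.

These constraints preserve (4). They define a polytope, over which we can optimize by submodular function minimization and the ellipsoid method. Take an optimal extreme point, and let $m$ be its number of fractional coordinates.

**Claim.** $m\le6|X_j|+4n_j$.

Given the claim, round the fractional coordinates up. This preserves (4). Since $R_j=2t^2\sigma_j$, Lemma 5.2 and (3) bound the added cost by
$$\sum_j3R_j\,(6|X_j|+4n_j)=O(t^2\log t)\,(T+\Lambda)=O(\mathrm{lp}/t).$$
This proves the proposition. □

*Proof (of the Claim).* Let $\mathcal L$ be a maximal cross-free family of sets with $F(S)=k$. Impose the following equations on a vector $b$ supported on the fractional coordinates. Here $v$ ranges over the vertices of scale $j$.

(a) $b(v,S_v)=0$ whenever $S\in\mathcal L$ and $a(v,S_v)=1$. Also $b(v,U)=0$ whenever $a(v,U)$ is an integer.

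(b) For each $S\in\mathcal L$, the sum of $b(v,S_v)$ over the vertices with $a(v,S_v)<1$ is zero.

(c) The $|X_j|$ sums in the last group of constraints are preserved.

For a fixed $v$, the sets in (a) form a laminar family, and each has an integer $a$-value. Subtracting from each set its maximal proper subsets in the family gives equivalent equations on disjoint sets. Each of these disjoint sets has an integer value, so it has either no fractional coordinate or at least two. Thus (a) has rank at most $m/2$.

An equation in (b) depends only on the bipartition that $S$ induces on $X_j$ together with the homes of the vertices of scale $j$. A cross-free family induces at most $2(|X_j|+n_j)$ such bipartitions.

If the claim fails, then these equations have a nonzero solution $b$. For small $\epsilon$ of either sign, the function $F'$ obtained from $a+\epsilon b$ equals $k$ on $\mathcal L$. Suppose that $F(A)=k$ and $A$ crosses $S\in\mathcal L$. Then $F(A\cap S)=F(A\cup S)=k$. By induction on the number of members crossed,
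$$F'(A)\ge F'(A\cap S)+F'(A\cup S)-F'(S)\ge k.$$
So both perturbations are feasible, which contradicts extremality. □

## 6. A Subgraph of Nearly Optimal Cost

We now put the pieces together.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that, given $k$ and symmetric metric costs on $n>k$ vertices, finds a $k$-vertex connected spanning subgraph of cost at most $(1+O(k^{-1/28}))\,\mathrm{lp}$.*

*Proof.* Apply Proposition 5.1. Each plain vertex $v$ now defines a hyperedge $\{h(v)\}\cup\{p:a(v,p)\ge1\}$ on $U$. For the resulting hypergraph $H$, we have $F(S)=d_H(S)+y(\delta(S))$. If $|U|\ge2$, round $y$ by Theorem 2.1 and add five copies of a tour of $U$. If $|U|=1$, then $y=0$. In both cases, $y$ and $a$ are now integral and satisfy (4).

Next we round $x$ on the short edges and the inner edges of large zones. As long as some of these edges are fractional, the vertices incident with at least three fractional edges are fewer than the fractional edges. So we can change the fractional values, keeping the degrees of those vertices fixed and not increasing the cost, until another edge is integral. We obtain a simple graph $Z_1$ that costs no more than $x$ does on these edges. Each vertex loses at most $2$ from its degree.

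Define a multigraph $G^*$ whose nodes are the hubs and the plain vertices. Distances to a hub are measured from its center. There are five kinds of edges:

1. the edges given by $y$ and $a$;
2. all inner edges, with the hubs contracted and loops deleted;
3. the short edges of $Z_1$;
4. for each plain $v$, a bundle of $\lceil\lambda(v)\rceil+3$ edges to its home hub;
5. $M$ parallel edges between any two nodes that are at most $M+1$ positions apart on a fixed tour of the nodes.

The edges of kind 4 cost at most $\sum_v\big(\ell(v)/t+4d(v)\big)=O(\mathrm{lp}/t)$. The edges of kind 5 cost $O(M^3T)=O(\mathrm{lp}/t)$, because $M^3=t^{27}\le k/t$.

**Claim.** $G^*$ is good.

We prove the claim below. Apply Lemma 3.2 to each hub in turn, and discard parallel edges. This gives a $k$-vertex connected graph $Z_0$ on $V$. Edges inside a zone stay inside it. The length of any other edge grows by a factor of at most $1+1/t$, since its ends move only within their hubs.

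Let $Z$ consist of $Z_1$, the edges of $Z_0$ that are not inner, and all inner edges of small zones. Its cost is accounted for as follows.

- Lemma 4.1(iii) compares the small zones with $x$.
- $Z_1$ costs no more than $x$ on the short edges and the large zones.
- The edges of kind 1 cost at most $1+O(1/t)$ times the $x$-cost of the remaining edges, plus $O(\mathrm{lp}/t)$. This includes the multigraph of Lemma 4.2 and the five tours.
- The edges of kinds 4 and 5 cost $O(\mathrm{lp}/t)$.

Thus $c(Z)\le(1+O(1/t))\,\mathrm{lp}$. Moreover, $Z$ becomes $k$-vertex connected when all inner edges of large zones are added. We show that a cheap subset of these edges suffices.

Let $v$ lie in a large zone $W_p$. Every edge at $v$ is inner, short, or long at $v$. So $v$ has degree at least $k-\lambda(v)-2$ in $Z_1$. Since $|Q_p|>k$, we can add edges from $v$ to $Q_p$ until its degree in $Z$ is at least $k$. Each added edge has length at most $2\max\{d(v),\rho_p\}$, while each edge that is long at $v$ has length at least $(t-1)\max\{d(v),\rho_p\}$. The cost for $v$ is therefore $O(\ell(v)/t+t\rho_p)$. By Lemma 4.1(ii), these costs sum to $O(\mathrm{lp}/t)$.

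Now choose an inclusionwise minimal set $J$ of inner edges of large zones such that $Z\cup J$ is $k$-vertex connected. Call an edge of a $k$-vertex connected graph *critical* if deleting it destroys $k$-vertex connectivity. Mader's theorem [14] states that every cycle of critical edges contains a vertex of degree exactly $k$. All edges of $J$ are critical, and a vertex on a cycle of $J$ would have degree at least $k+2$. So $J$ is a forest, and
$$c(J)\le\sum_p|W_p|\cdot2t\rho_p=O(\mathrm{lp}/t).$$

The output is $Z\cup J$. There are at most $n$ nonempty scales, and all multigraphs above have polynomially many edges. Hence the running time is polynomial. Finally, $1/t=O(k^{-1/28})$. □

*Proof (of the Claim).* For (G1), let $(A,B)$ be a setpair of nodes with $w(C)<k$. There are three cases.

(i) *$C$ contains a hub.* Then $w(C)>k-M$, and $C$ has at most $M$ nodes. The edges of kind 5 connect the nodes outside $C$. So $e(A,B)\ge M$.

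(ii) *$C$ contains no hub, and both sides contain hubs.* Let $S$ be the set of centers of the hubs in $A$. A plain vertex whose hyperedge is cut by $S$ is adjacent to hubs on both sides. It either belongs to $C$ or has an edge to a hub on the opposite side. Hence $w(C)+e(A,B)\ge F(S)\ge k$.

(iii) *All hubs lie on one side, say $B$.* Consider only the edges of kinds 1 to 4. A plain vertex $v$ loses less than $1$ from its arcs and at most $2$ in the rounding of $Z_1$. Its bundle makes up these losses and the value $\lambda(v)$. So $v$ has degree at least $k$. No two of these edges join the same two plain vertices. Thus any $v\in A$ satisfies
$$|C|+e(v,B)\ge k-(|A|-1).$$
Each of the other $|A|-1$ vertices of $A$ has an edge to its home hub in $B$. This gives (G1).

For (G2), consider a hub $Q_p$. If another hub $P$ has $e(P,Q_p)\ge|P||Q_p|$, then its term alone is $|P|\ge M\ge k+1-|Q_p|$. Otherwise, no hub term is truncated. Each plain vertex of $W_p$ contributes $1$, through the edges of kind 2, and such a vertex has no positive arcs. By (4), the sum in (G2) is at least
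$$|W_p|-|Q_p|+D(p)/|Q_p|\ \ge\ k+1-|Q_p|. \qquad\square$$

## 7. An Example

**Theorem 1.2.** *For every $k$, there are nonnegative costs for which the integrality ratio of $(LP)$ is at least $4/3$. For every odd $k$, there are metric costs for which it is at least $1+1/(3k)$.*

*Proof.* Take three disjoint cliques, each with $k+1$ vertices and with edges of cost zero. Add $k$ disjoint triangles, each having one vertex in every clique, with edges of cost $1$. Let $x$ be $1$ on the cliques and $1/2$ on the triangles. Its cost is $3k/2$.

To check feasibility, let $(A,B)$ be a setpair with $|C|<k$. Suppose that some clique has $\alpha\ge1$ vertices in $A$ and $\beta\ge1$ vertices in $B$. Then
$$|C|+x(A,B)\ge k+1-\alpha-\beta+\alpha\beta\ge k.$$
Otherwise each clique meets exactly one side, and both sides occur. Every triangle then has a vertex in $C$ or two edges between $A$ and $B$. So again $|C|+x(A,B)\ge k$.

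Give every other edge cost $2k$, and consider a $k$-vertex connected subgraph that uses none of these edges. Every triangle vertex must be incident with a chosen triangle edge. Otherwise the other $k-1$ triangle vertices of its clique form a separator. So each triangle contributes at least two edges, and every integer solution costs at least $2k$.

If instead every edge between different cliques has cost $1$, then the costs are metric. At least $k$ edges must leave each clique, so an integer solution costs at least $\lceil3k/2\rceil$. For odd $k$ this gives the second bound. □

## 8. Conclusion

For symmetric metric costs, the integrality ratio of the setpair relaxation tends to $1$ as $k$ grows, uniformly in $n$. We have not determined the rate. It remains open whether it is $1+O(1/k)$, as in the edge connectivity problem of [8], and whether an analogue of Theorem 1.1 holds for digraphs with asymmetric metric costs.
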